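\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newcommand{\MOV}{\mathrm{MoV}}
\newcommand{\POV}{\mathrm{PoV}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\cstar}{c_\star}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Placing Monitors against Election Control:\\
Approximating the Attacker's Probability of Victory\\
with Budget and Margin Slack}
\author{Claude}
\date{Autonomous unpublished manuscript}

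\begin{document}
\maketitle

\begin{abstract}
An attacker who seeds a message in a social network can change the winner of an election. We consider a defender who moves first and turns $k$ voters into \emph{monitors}, who stop the message. The attacker sees the monitors, and then chooses a candidate to promote or demote and $B$ seeds. The defender wants to minimize the \emph{probability} that the best attack succeeds.

We work in the live-edge form of Linear Threshold Ranking, with any network, any scoring rule and any number $m$ of candidates. For every fixed $\eps>0$ we give a randomized algorithm, polynomial in the input size and $1/\delta$, that places $O(k\log(m/\delta))$ monitors. Every attack then succeeds with probability at most $(\frac{e}{e-1}+\eps)p+\delta$, where $p$ is the best bound that $k$ monitors can guarantee in a race that is closer by a constant factor. For fixed $B$, both this factor and $\frac{e}{e-1}+\eps$ can be replaced by $1+\eps$.

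The proof reduces defense to attack with almost no loss in margin or probability. It then solves the attacker's problem, with constant margin slack, by a greedy algorithm on an exponential moment of the score. Unless $\mathit{NP}=\mathit{RP}$, such a guarantee needs extra monitors, and no constant-factor increase in their number can replace the margin slack.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A message handed to a few voters can travel through a social network and change many ballots. Wilder and Vorobeychik~\cite{WV18} turned this observation into an optimization problem for the plurality rule and the Independent Cascade Model. Cor\`o, Cruciani, D'Angelo, and Ponziani~\cite{CCDP19} introduced \emph{Linear Threshold Ranking}, in which a voter moves the target candidate further when the influence is stronger. They approximated the expected \emph{Margin of Victory} ($\MOV$) within a constant factor for every scoring rule. Later work covers uncertain preferences~\cite{ACCD19} and changes to the network~\cite{CFGL19}.

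The expected margin is a proxy. Both sides care about who wins, and an expectation can be dominated by cascades that are huge but very unlikely. The \emph{Probability of Victory} ($\POV$) is much less understood. In~\cite{CCDP19} it is only measured in simulations. Under independent cascades it is $\mathit{NP}$-hard to approximate within any factor~\cite{WV18}, so one allows some slack in the margin. For two candidates, the algorithm of~\cite{WV18} changes the margin by $\Delta$ with probability at least
\begin{equation}\label{eq:wv}
\frac{(1-1/e)\,p-1/\sigma}{1-1/\sigma},
\end{equation}
where $p$ is the best probability of changing it by $\sigma\Delta$. This bound is positive only when the slack $\sigma$ exceeds $1/p$. The related algorithm of Zhang et al.~\cite{ZCSWZ14} has an error that depends on how concentrated the cascade size is.

The reason to study such attacks is to prevent them, and the last question in~\cite{CCDP19} is how to do so with monitors or in a strategic setting. When the sources of the message are known, the reduction in expected spread that is obtained by deleting edges is submodular in the Linear Threshold Model~\cite{KDS14}. For an attacker who responds to the defense, Jia et al.~\cite{JZKV20} give integer programs and heuristics without an approximation guarantee. Wilder and Vorobeychik~\cite{WV19} approximate mixed strategies for an expected-vote objective when advertising channels reach voters directly. Tang~\cite{T18} studies a game in which monitors have to detect a cascade.

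In this work we address the defender's problem with the probability itself as the objective. To our knowledge, this is the first approximation guarantee for that problem on general networks. The attacker may be computationally unbounded.

\subsection{Original Contribution}
The results below hold for the live-edge form of the model, the \emph{Live-edge Dice Roll} process of~\cite{CCDP19}. The algorithms are randomized and cover all scoring rules and both constructive and destructive control. They have an additive error $\delta$ and run in time polynomial in $1/\delta$.
\begin{itemize}
\item We approximate the attacker's $\POV$ within $1-1/e-\eps$, with a margin slack that depends only on $\eps$. In~\eqref{eq:wv} the slack has to grow like $1/p$ (Theorem~\ref{th:attack}).
\item We show that any algorithm for the attacker gives one for the defender. It loses a factor $1+\eps$ in margin and in probability, and multiplies the number of monitors by a factor that does not depend on the network or on $B$ (Theorem~\ref{th:reduction}).
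\item Combining the two gives our main result. For fixed $\eps$, $O(k\log(m/\delta))$ monitors come within a factor $\frac{e}{e-1}+\eps$ of the best $k$ monitors, with constant margin slack. For fixed $B$, ratio and slack are both $1+\eps$ (Theorem~\ref{th:main}).
\item Unless $\mathit{NP}=\mathit{RP}$, constant ratio and slack cannot be achieved with $(\sqrt2-\eps)k$ monitors. Without slack, a constant ratio cannot be achieved with $O(k)$ monitors (Theorem~\ref{th:hard}).
\end{itemize}
Section~\ref{sec:threshold} transfers the main result to the threshold form of the model, with seeds counted as fully influenced. There is no loss on acyclic networks. On other networks the constants depend on $m$ and on the shift rates.

\section{Background}
\label{sec:background}

\subsection{Voting Systems}
There are $n$ voters, forming a set $V$, and $m\ge2$ candidates. Voter $v$ ranks candidate $c$ in position $\pi_v(c)$. A \emph{scoring rule} is a nonincreasing function $f:\{1,\dots,m\}\to\mathbb N$, and the score of $c$ is $\sum_v f(\pi_v(c))$. Plurality, $t$-approval, veto and Borda are all of this kind.

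\subsection{Influence Maximization}
The voters are the nodes of a directed graph with edge weights $b_{uv}\ge0$ such that $\sum_u b_{uv}\le1$. In the \emph{Linear Threshold Model} each node $v$ draws an independent uniform threshold $t_v\in[0,1]$. The seeds are active, and $v$ becomes active once the weight of the edges from its active neighbors reaches $t_v$.

In the \emph{live-edge} process each node $v$ independently picks the \emph{parent} $u$ with probability $b_{uv}$, and picks no parent with the remaining probability. The \emph{walk} $P_v$ starts at $v$ and follows parents until there is none or a node would be repeated. The final active set has the same distribution as the set of nodes whose walk contains a seed~\cite{KKT15}.

\textsc{Greedy} for a set function $\Phi$ starts from $\emptyset$ and, $B$ times, adds the element that increases $\Phi$ most. Suppose that every choice is within $\eta$ of the best. If $\Phi$ is monotone and submodular and $\Phi(\emptyset)=0$, the result has value at least $(1-1/e)\max_{|S|\le B}\Phi(S)-B\eta$~\cite{NWF78}. We write $\rho_0=e/(e-1)$. For a vector $x$ and a set or path $P$, we write $x(P)=\sum_{u\in P}x_u$. ``With high probability'' means that the failure probability can be made $2^{-t}$ at a cost polynomial in $t$.

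\subsection{Disjoint Occurrence}
Consider a finite product probability space. A set $I$ of coordinates \emph{witnesses} an event at $\omega$ if every outcome that agrees with $\omega$ on $I$ belongs to the event. The following inequality was conjectured by van den Berg and Kesten~\cite{BK85}. The case of more than two events follows by iteration.

\begin{theorem}[Reimer~\cite{R00}]\label{th:reimer}
The probability that events $E_1,\dots,E_J$ have pairwise disjoint witnesses is at most $\prod_i\PP(E_i)$.
\end{theorem}

\section{Linear Threshold Ranking and Election Defense}
\label{sec:problem}

The defender chooses a set $D\subseteq V$ of monitors, who never become active and keep their ranking. The attacker then chooses a set $S\subseteq V$ of at most $B$ seeds and a \emph{type} $\tau$. A type consists of a target candidate $\cstar$ and a direction, constructive or destructive. It is taken from a given set $\T$, so $|\T|\le2m$. We assume $1\le k,B\le n$.

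A \emph{realization} consists of the parents of all nodes and of independent uniform numbers $s_v\in(0,1]$. The active set $A(D,S)$ consists of the nodes whose walk meets $S\setminus D$ before it meets $D$. An active voter $v$ moves $\cstar$ by
\[
\left\lfloor \alpha(\pi_v(\cstar))/s_v\right\rfloor
\]
positions, up or down according to the direction, stopping at the end of the ranking. Here $\alpha:\{1,\dots,m\}\to[0,1]$ is the shift rate. For $D=\emptyset$ and constructive control, this is the Live-edge Dice Roll process (LDR) of~\cite{CCDP19}.

Fix a type and a realization. The \emph{gain} $g_v\ge0$ is the absolute change in the score of $\cstar$ that the move of $v$ causes. Suppose that exactly the voters in $U$ move. We denote by $\MOV(U)$ the resulting change, in the attacker's favor, of the difference between the scores of $\cstar$ and of its best opponent. We abbreviate $\MOV(A(D,S))$ to $\MOV(D,S)$.

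\begin{lemma}\label{lem:margin}
If $U\subseteq U'$, then $g(U'\setminus U)\le\MOV(U')-\MOV(U)\le2g(U'\setminus U)$. In particular, $g(U)\le\MOV(U)\le2g(U)$.
\end{lemma}
\begin{proof}
Suppose that $v$ lifts $\cstar$ from position $i$ to position $i'$. An opponent in a position $h$ with $i'\le h<i$ loses $f(h)-f(h+1)\in[0,g_v]$, and the other opponents lose nothing. Hence, from $U$ to $U'$, the target gains $g(U'\setminus U)$, and the highest score of an opponent falls by an amount between $0$ and $g(U'\setminus U)$. The destructive case is symmetric.
\end{proof}

Each type comes with a goal $\Delta_\tau>0$. For $\sigma>0$ define
\[
\POV_\sigma(D):=\max_{\tau\in\T}\ \max_{|S|\le B}\ \PP\big(\MOV(D,S)\ge\sigma\Delta_\tau\big),
\qquad
\OPT_\sigma:=\min_{|D|\le k}\POV_\sigma(D).
\]
When $\Delta_\tau$ is the change of margin that makes the target win, or lose, $\POV_1(D)$ is the probability that the best attack succeeds. We compare it with $\OPT_{1/\sigma}$, the best that $k$ monitors can do in a race that is $\sigma$ times closer.

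\begin{definition}\label{def:attack}
Let $\sigma,\rho\ge1$. A \emph{$(\sigma,\rho)$-attack algorithm} receives an instance, a type, a set $D$, and numbers $t,\delta>0$. With high probability it returns a set $S$ with $|S|\le B$ such that, for every $S'$ with $|S'|\le B$,
\[
\PP\big(\MOV(D,S')\ge\sigma t\big)\le\rho\,\PP\big(\MOV(D,S)\ge t\big)+\delta .
\]
\end{definition}

\section{Maximizing the Probability of Victory}
\label{sec:attack}

In this section we construct an attack algorithm. An unlikely victory may come from one large cascade, or from several smaller ones that happen together. The first case is a coverage problem. For the second we run \textsc{Greedy} on a truncated exponential moment of the gain, although this function is not submodular.

Fix the type and $D$, and scale gains and margins so that $t=1$. We delete $D$ from the network. We also replace the numbers $s_v$ by parents, as follows. If $v$ has room to move the target by $j$ positions, we add auxiliary nodes $v^1,\dots,v^j$. Node $v^1$ picks the parent $v$ with probability $\alpha(\pi_v(\cstar))$, and for $h\ge2$ node $v^h$ picks $v^{h-1}$ with probability $(h-1)/h$. The walk of $v^h$ then reaches $v$ with probability $\alpha(\pi_v(\cstar))/h$, which is the probability of a move by at least $h$ positions. We give $v^h$ a weight $w_{v^h}$ equal to the gain of the $h$-th step, and we give the original nodes weight $0$. Only original nodes are \emph{admissible} as seeds.

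For any set $F$ of nodes, let $A(F)$ be the set of nodes whose walk meets $F$, and put
\[
X(F):=w(A(F)),\qquad Y_s(F):=X(F\cup\{s\})-X(F).
\]
For admissible $S$, the variable $X(S)$ is the total gain of the attack. Neither $X(F)$ nor $Y_s(F)$ depends on the parents of the nodes in $F$. We apply Theorem~\ref{th:reimer} with the parents as coordinates.

The first lemma is an analogue of the Hoffmann-J{\o}rgensen inequality~\cite{HJ74}. For $s\in S$, the \emph{tree} of $s$ is the set of nodes whose walk meets $S$ first at $s$. Let $T_s$ be its weight, and let $C(S):=\sum_{s\in S}\min(T_s,1)$.

\begin{lemma}\label{lem:trees}
For every $a>0$ and every integer $J\ge0$, $\PP\big(C(S)\ge J(a+1)\big)\le\PP(X(S)\ge a)^J$.
\end{lemma}
\begin{proof}
Go through the trees and close a group as soon as its sum of $\min(T_s,1)$ reaches $a$. Each group has sum less than $a+1$, so we obtain $J$ groups. The trees are disjoint, and the nodes of each group witness the event $X(S)\ge a$.
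\end{proof}

\begin{lemma}\label{lem:negative}
For every set $F$ and node $s$, a nondecreasing function of $X(F)$ and a nondecreasing function of $Y_s(F)$ have nonpositive covariance. Consequently, if $\varphi>0$ is nondecreasing and $\varphi(z+z')\le\varphi(z)\varphi(z')$ for $z,z'\ge0$, then for all sets $F$ and $S'$,
\begin{equation}\label{eq:product}
\EE\,\varphi(X(S'))\le\EE\,\varphi(X(F))\prod_{s\in S'}\EE\,\varphi(Y_s(F)).
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $X(F)\ge a$ and $Y_s(F)\ge b$. The nodes of $A(F)$ witness the first event. The remaining nodes witness the second, since a walk that starts outside $A(F)$ stays outside it. By Theorem~\ref{th:reimer} the two events have nonpositive covariance. Taking nonnegative combinations of their indicators gives the first claim.

It follows that $\EE\,\varphi(X(F'\cup\{s\}))\le\EE\,\varphi(X(F'))\,\EE\,\varphi(Y_s(F'))$ for every $F'$. Moreover $Y_s(F')\le Y_s(F)$ when $F'\supseteq F$. Add the nodes of $S'$ to $F$ one at a time, and use $X(S')\le X(F\cup S')$.
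\end{proof}

The set $F$ in~\eqref{eq:product} need not be admissible or small. We will choose it at random, using the ghost-field expansion familiar from percolation~\cite{AB87}. Fix a set $S$ and $\lambda>0$, and put $c_U:=\prod_{u\in U}(e^{\lambda w_u}-1)$. Then
\[
e^{\lambda X(S)}=\sum_{U\subseteq A(S)}c_U .
\]
For $U\subseteq A(S)$, let $F(U)$ consist of $S$ and of all nodes that the walks from $U$ visit before reaching $S$. Define
\[
W(F):=\sum_U c_U\,\PP\big(U\subseteq A(S),\ F(U)=F\big).
\]
The event in this sum depends only on the parents of nodes in $F$, and it implies $A(F)=A(S)$. Therefore, for every function $h$ and node $s$,
\begin{equation}\label{eq:plant}
\EE\big[e^{\lambda X(S)}\,h(X(S),Y_s(S))\big]=\sum_F W(F)\,\EE\,h(X(F),Y_s(F)).
\end{equation}

We will use~\eqref{eq:plant} only on the event $X(S)<1$, since rare huge cascades would otherwise dominate it. The next lemma shows that the sets $F$ that arise on this event rarely attract a large weight in a fresh realization. It relies on the fact that every node has a single parent.

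\begin{lemma}\label{lem:switch}
For every $\Gamma>0$ and every integer $\ell\ge1$,
\[
\sum_F W(F)\,\PP(X(F)<1)\,\PP(X(F)\ge\Gamma)\ \le\ 2^\ell e^{2\lambda}\,\EE\big[\min(1,X(S)/\Gamma)^\ell\big].
\]
\end{lemma}
\begin{proof}
Let $\omega$ and $\omega'$ be independent choices of all parents. Subscripts show which one is used. For $\mathbf v=(v_1,\dots,v_\ell)$ put $w_{\mathbf v}=\prod_i w_{v_i}$. Since $\one[z\ge\Gamma]\le z^\ell/\max(z,\Gamma)^\ell$, the left-hand side is at most
\begin{equation}\label{eq:before}
\EE\sum_{U\subseteq A_\omega(S)}\ \sum_{\mathbf v\in A_{\omega'}(F)^\ell}
\frac{c_U\,w_{\mathbf v}\,\one[X_\omega(F)<1]}{\max(X_{\omega'}(F),\Gamma)^\ell},
\qquad\text{where }F=F_\omega(U).
\end{equation}

Fix $U$ and $\mathbf v$, and take a pair $(\omega,\omega')$ for which they occur in~\eqref{eq:before}. Let $G_i$ be the path that starts at $v_i$, follows $\omega'$ until it meets $F$, and then follows $\omega$ until it meets $S$. Put $G=S\cup G_1\cup\dots\cup G_\ell$. Exchange the values of $\omega$ and $\omega'$ on $(G\cap F)\setminus S$, and call the results $\eta$ and $\eta'$, respectively. The exchange preserves the probability of the pair, and it has three properties.
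\begin{enumerate}
\item $G_i$ is the $\eta'$-walk from $v_i$ to $S$. So $G$ is determined by $\eta'$ and $\mathbf v$.
\item $F$ equals the set $\tilde F(U)$ that consists of $S$ and of the paths that start in $U$, follow $\eta$ until they meet $G$, and then follow $\eta'$ until they meet $S$. Indeed, $\eta=\omega$ outside $G$, and an $\omega$-walk from $U$ that meets some $G_i$ before reaching $S$ continues along $G_i$.
\item $X_\omega(F)=X_\eta(F)$ and $X_{\omega'}(F)=X_{\eta'}(F)\ge X_{\eta'}(S)$, because nothing changes outside $F$.
\end{enumerate}
By the first two properties the exchange can be undone, so it is injective. By the third, \eqref{eq:before} is at most
\begin{equation}\label{eq:after}
\EE\sum_{\mathbf v\in A_{\eta'}(S)^\ell}\frac{w_{\mathbf v}}{\max(X_{\eta'}(S),\Gamma)^\ell}
\sum_{U\subseteq A_\eta(G)}c_U\,\one\big[X_\eta(\tilde F(U))<1\big],
\end{equation}
where now $\eta$ and $\eta'$ are independent choices of all parents. It remains to bound the inner sum by $2^\ell e^{2\lambda}$.

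For $u\in A_\eta(G)$ let $z(u)$ be the first node of $G$ on its $\eta$-walk. Put $u$ in class $i$, where $i$ is the least index with $z(u)\in G_i\cup S$. Order each class by increasing number of $\eta'$-steps from $z(u)$ to $S$, breaking ties arbitrarily. Suppose that $u\in U$, and that $u'$ equals $u$ or precedes it in its class. Then $z(u')$ lies in $S$ or on the part of $G_i$ from $z(u)$ to $S$, so $u'\in A_\eta(\tilde F(U))$.

Let $a_i(U)$ be the weight of the shortest initial segment of class $i$ that contains all nodes of $U$ in that class. We have shown that $X_\eta(\tilde F(U))\ge\sum_i a_i(U)$. Hence the inner sum of~\eqref{eq:after} is at most
\[
e^{2\lambda}\sum_U c_U\prod_{i=1}^\ell e^{-2\lambda a_i(U)},
\]
and this sum factorizes over the classes. If the initial segments of a class have weights $0=y_0\le y_1\le\cdots$, its factor is
\[
1+\sum_{j\ge1}\big(e^{\lambda y_j}-e^{\lambda y_{j-1}}\big)e^{-2\lambda y_j}\le1+\int_1^\infty\frac{d\xi}{\xi^2}=2. \qedhere
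\]
\end{proof}

For an integer $\ell\ge22$ let $\lambda=\ell/22$ and $Z_\ell(S):=\EE\,e^{\lambda\min(X(S),23)}$. We now show that if \textsc{Greedy} for $Z_\ell$ produces a thin tail, then every admissible seed set has a thin tail.

\begin{lemma}\label{lem:greedy}
Run \textsc{Greedy} for $Z_\ell$ on the admissible nodes, with every choice within $1/(2B)$ of the best. If its output $S_B$ satisfies $\PP(X(S_B)\ge1)\le6^{-\ell}$, then $\PP(X(S')\ge22)\le e^{-\ell/2}$ for every admissible $S'$ with $|S'|\le B$.
\end{lemma}
\begin{proof}
Write $Z=Z_\ell$, and note that $\lambda\ge1$ and $6^{-\ell}e^{23\lambda}\le1/2$. We have $Z(\emptyset)=1$ and $Z(S_B)\le e^\lambda+1/2\le e^{3\lambda/2}$. So some step multiplies $Z$ by at most $e^{3\lambda/(2B)}$. Let $S\subseteq S_B$ be the set before that step. For every admissible $s$,
\begin{equation}\label{eq:saturated}
Z(S\cup\{s\})\le e^{3\lambda/(2B)}Z(S)+\frac1{2B}\le e^{2\lambda/B}Z(S).
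\end{equation}
Let $Z_0=\EE\big[e^{\lambda X(S)}\one[X(S)<1]\big]$. Then $Z_0\ge1/2$ and $Z(S)\le Z_0+1/2\le2Z_0$. By~\eqref{eq:plant},
\[
Q(F):=W(F)\,\PP(X(F)<1)/Z_0
\]
is a probability distribution. We bound the average under $Q$ of each factor in~\eqref{eq:product}, for $\varphi(z)=e^{\lambda\min(z,22)}$.

By~\eqref{eq:plant} and the first claim of Lemma~\ref{lem:negative},
\begin{align*}
Z(S\cup\{s\})-Z(S)
&\ge\EE\Big[e^{\lambda X(S)}\,\one[X(S)<1]\,\big(\varphi(Y_s(S))-1\big)\Big]\\
&=\sum_FW(F)\,\EE\Big[\one[X(F)<1]\,\big(\varphi(Y_s(F))-1\big)\Big]\\
&\ge Z_0\sum_FQ(F)\big(\EE\,\varphi(Y_s(F))-1\big).
\end{align*}
Together with~\eqref{eq:saturated}, this gives
\[
\sum_FQ(F)\,\EE\,\varphi(Y_s(F))\le1+2(e^{2\lambda/B}-1)\le e^{4\lambda/B}.
\]

Next, $\EE\min(1,X(S)/6)^\ell\le2\cdot6^{-\ell}$. Lemma~\ref{lem:switch} with $\Gamma=6$ therefore gives $\sum_FQ(F)\,\PP(X(F)\ge6)\le4e^{2\lambda}3^{-\ell}$. Since $\varphi\le e^\ell\le3^\ell$,
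\[
\sum_FQ(F)\,\EE\,\varphi(X(F))\le e^{6\lambda}+4e^{2\lambda}\le e^{7\lambda}.
\]

Take logarithms in~\eqref{eq:product}, average over $Q$, and apply Jensen's inequality. We obtain $\ln\EE\,\varphi(X(S'))\le7\lambda+4\lambda$. Markov's inequality gives $\PP(X(S')\ge22)\le e^{11\lambda-22\lambda}=e^{-\ell/2}$.
\end{proof}

\begin{theorem}\label{th:attack}
For every $\eps\in(0,1)$ there is a $(\sigma,\rho_0+\eps)$-attack algorithm for LDR with $\sigma=O(\eps^{-2}\log(2/\eps))$. It runs in time polynomial in the input size, $1/\eps$ and $1/\delta$.
\end{theorem}
\begin{proof}
Assume $\delta<1$ and let $a=22/\eps$. We run \textsc{Greedy} for the two monotone submodular functions
\[
H(S)=\PP\big(X(\{s\})\ge1\text{ for some }s\in S\big),\qquad M(S)=\EE\min(1,X(S)/a),
\]
and for every $Z_\ell$ with $22\le\ell\le\log_6(1/\delta)$. Among the outputs we return the set $\hat S$ with the largest estimate of $\PP(X(\hat S)\ge1)$.

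All these functions are expectations of variables in $[0,1/\delta]$. By Hoeffding's inequality, polynomially many samples estimate them to any inverse-polynomial accuracy. We take the accuracy fine enough for Lemma~\ref{lem:greedy} and for the error terms below.

Let $q$ be the maximum of $\delta$ and of the values $\PP(X(S)\ge1)$ over all outputs $S$. Then $q\le\PP(X(\hat S)\ge1)+\delta$. Fix an admissible $S'$ with $|S'|\le B$. We claim that, for some integer $J=O(\eps^{-1}\log(2/\eps))$ that depends only on $\eps$,
\begin{equation}\label{eq:claim}
\PP\big(X(S')\ge J(a+1)\big)\le(\rho_0+\eps)q .
\end{equation}
We may assume $q<1/(\rho_0+\eps)$. The guarantee of \textsc{Greedy} for $H$ gives $H(S')\le(\rho_0+\eps/2)q$. The guarantee for $M$ gives
\[
\PP(X(S')\ge a)\le M(S')\le\rho_0(q+1/a)+\eps/20\le1-\eps/4 .
\]
If $q\le6^{-22}$, we also apply Lemma~\ref{lem:greedy} with $\ell=\lfloor\log_6(1/q)\rfloor$. Since $e^{2\ell}\ge6^{\ell+1}$ for $\ell\ge22$, it gives $\PP(X(S')\ge a)\le e^{-\ell/2}\le q^{1/4}$. Using the first bound for $q>6^{-22}$ and the second otherwise, we can choose $J$ of the stated order such that $\PP(X(S')\ge a)^J\le\eps q/2$.

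If $X(\{s\})<1$ for all $s\in S'$, then $X(S')=C(S')$. By Lemma~\ref{lem:trees}, the left-hand side of~\eqref{eq:claim} is thus at most $H(S')+\eps q/2$, which proves the claim. By Lemma~\ref{lem:margin}, Definition~\ref{def:attack} holds with $\sigma=2J(a+1)$ and with $3\delta$ in place of $\delta$. Rescaling $\delta$ finishes the proof.
\end{proof}

\section{Minimizing the Probability of Victory}
\label{sec:defense}

We now turn an attack algorithm into a defense, following the round-or-cut scheme of Carr et al.~\cite{CFLP00}. We keep a fractional placement $x$, round it to a set $D$, and attack $D$. If the attack fails, $D$ is good. If it succeeds, we obtain a direction in which $x$ gets closer to an optimal placement.

Scale the gains and margins of each type so that $\Delta_\tau=1$. Let $D^*$ attain $\OPT_1$, and let $x^*$ be its indicator vector. Fix $\eps,\delta\in(0,1/2]$, and put
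\[
r:=\eps^2/6,\qquad K:=\frac3\eps\Big(1+\frac kB\Big),\qquad \mathcal X:=\{x\in[0,1]^V:x(V)\le k\}.
\]
Walks in this section are in the original network. Let $C(D,S)$ be the variable $C(S\setminus D)$ of Lemma~\ref{lem:trees} when the monitors are $D$. Thus $T_s$ is the total gain of the voters whose walk meets $S\cup D$ first at $s$.

We sample a multiset $\Omega$ of realizations, and write $\hat\PP$ and $\hat\EE$ for averages over it. By Hoeffding's inequality and a union bound, polynomially many samples ensure the following with high probability. For all types and all $D,S\subseteq V$, the mean of $C(D,S)$ and the probabilities of $\MOV(D,S)\ge1$ and of $\MOV(D,S)\ge1+3\eps$ are estimated within $\delta$. We assume this from now on.

For $u\in P_v$, let $P_{vu}$ be the part of $P_v$ from $v$ to $u$, both included. Given $x\in\mathcal X$, define
\[
R_u:=\{v:u\in P_v,\ x(P_{vu})\le r\},\qquad
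\beta_u:=\min(1,g(R_u)),\qquad
\load_\tau(x):=\hat\EE\sum_ux_u\beta_u .
\]
For $v\in A(D,S)$, let $s(v)$ be the first seed on $P_v$. We call $v$ \emph{near} if $x(P_{v\,s(v)})\le r$, and \emph{far} otherwise.

\subsection{Rounding}

The rounding has to make far voters negligible for all seed sets at once. The next lemma lets us do this without a factor $\log n$. It is the theorem of Jiang, Munagala, and Wang on approximately stable committees~\cite{JMW20}, for which better constants are known~\cite{CLRVW25}. We include a short version of their recursion, in the form that we need.

A \emph{list} is a sequence of distinct nodes. A node \emph{captures} a list against $D$ if it is not in $D$ and occurs in the list before every node of $D$.

\begin{lemma}\label{lem:stable}
Given weighted lists of total weight $L$, one can find in polynomial time a set of at most $k$ nodes against which every node captures weight at most $28L/k$.
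\end{lemma}
\begin{proof}
It suffices to show that $2^i-1$ nodes achieve the bound $14L/2^i$. This is trivial for $i=0$. For $i\ge1$ let $N=2^{i-1}$. Let $\mu_P$ be the weight of the list $P$, and let $P_{\le u}$ be its prefix ending at $u$. We claim that some $y\ge0$ with $y(V)=N/6$ satisfies
\[
\sum_{P\ni u}\mu_P\max\big(0,1-y(P_{\le u})\big)\le3L/N\qquad\text{for all }u.
\]
The left-hand side is convex in $y$. By the minimax theorem, it is enough to satisfy the average of the constraints under any distribution $\nu$ on $V$. Take $y=(N/6)\nu$. Then each list contributes at most $\mu_P\frac6N\int_0^1(1-\xi)\,d\xi=3\mu_P/N$, which proves the claim. We find $y$ by linear programming.

The \emph{head} of a list with $y(P)\ge1/2$ is its shortest prefix of $y$-value at least $1/2$. By averaging, some node meets a $3/N$ fraction by weight of any family of heads. So $N$ greedy choices leave heads of weight at most $e^{-3}L\le L/20$ unmet. We apply induction to these lists, with $N-1$ further nodes.

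A node $u$ can capture one of the other lists only if $y(P_{\le u})<1/2$, and such lists weigh at most $6L/N$. In total $u$ captures at most $6L/N+14L/(20N)\le14L/2^i$.
\end{proof}

\begin{lemma}\label{lem:round}
Suppose that $x\in\mathcal X$ and $\load_\tau(x)\le4K$ for every type. Then one can find in polynomial time a set $D$ of size $O\big(k\eps^{-2}\log\frac{|\T|}{\eps\delta}\big)$ with the following property. For every type and every $S$ with $|S|\le B$, the far voters have total gain at least $\eps$ in at most a $\delta$ fraction of $\Omega$.
\end{lemma}
\begin{proof}
Fix a type and a realization in $\Omega$. Delete one parent edge from each cycle to obtain a forest. Let $d(u)$ be the $x$-value of the forest path from $u$ to its root, both included. For $\theta\in[0,r/8)$, call $u$ a \emph{gate} if the interval $(d(u)-x_u,d(u)]$ contains a point of $\theta+(r/8)\mathbb Z$.

A walk uses at most one deleted edge. So every segment of a walk with $x$-value at least $r/4$ contains a forest path of value at least $r/8$, and hence a gate. For uniform $\theta$, node $u$ is a gate with probability at most $8x_u/r$. There are $O(n)$ different gate sets, and we choose one with
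\[
\sum_{u\text{ gate}}\beta_u\le\frac8r\sum_ux_u\beta_u .
\]

For every type, realization and gate $u$ with $x(P_u)\ge r/4$, create the list $P_u$ with weight $\beta_u/|\Omega|$. Its \emph{head} is its shortest prefix of $x$-value at least $r/4$. The total weight of the lists is $L\le32|\T|K/r$. Let $\zeta=\eps^2r\delta/(2784|\T|)$. We take $D=D_1\cup D_2\cup D_3$, defined as follows.
\begin{itemize}
\item $D_1=\{u:x_u\ge r/4\}$, which has at most $4k/r$ nodes.
\item $D_2$ consists of $\lceil(4k/r)\ln(1/\zeta)\rceil$ nodes chosen greedily to meet heads. Each choice meets at least an $r/(4k)$ fraction of the remaining weight. So the \emph{surviving} lists, whose heads avoid $D_2$, weigh at most $\zeta L$.
\item $D_3$ is the set given by Lemma~\ref{lem:stable} for the surviving lists.
\end{itemize}
The size of $D$ is as claimed. Any $B$ nodes capture, against $D$, surviving lists of weight at most
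\[
\zeta L\min(1,28B/k)\le\zeta\cdot\frac{32|\T|}{r}\cdot\frac3\eps\cdot29=\eps\delta .
\]

Now let $v$ be a far voter. The path $P_{v\,s(v)}$ avoids $D$, and its $x$-value exceeds $r$. Take its shortest prefix of value at least $r/4$. This prefix contains a gate $u$, and its value is less than $r/2$ because it avoids $D_1$. Hence $v\in R_u$. The part of the path from $u$ to $s(v)$ has value more than $r/2$, so it contains the head of $P_u$. Thus the list $P_u$ survives, and $s(v)$ captures it.

It follows that $\min(1,g(\text{far voters}))$ is at most the sum of $\beta_u$ over the gates whose lists survive and are captured by a node of $S$. The average of this sum over $\Omega$ is at most $\eps\delta$. Markov's inequality completes the proof.
\end{proof}

\subsection{Cuts}

A \emph{cut} at $x$ is an affine function $h$ with $h(x)-h(x^*)\ge\delta$ whose linear coefficients are at most $\max(k,6/\eps)$ in absolute value. The next two lemmas construct cuts in polynomial time, without knowing $x^*$. The first one covers the case in which we cannot round. It uses an attacker who imitates the defender and draws the seeds from $x$.

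\begin{lemma}\label{lem:cut1}
If $\OPT_1\le1-\eps$ and $\load_\tau(x)>4K$ for some type, then one can construct a cut at $x$.
\end{lemma}
\begin{proof}
Let $|S|\le B$. By Lemma~\ref{lem:margin}, the total gain of $S$ against $D^*$ reaches $1$ with probability at most $1-\eps$. Lemma~\ref{lem:trees} with $a=1$ gives
\[
\EE\,C(D^*,S)\le2\sum_{J\ge0}(1-\eps)^J=2/\eps,
\]
so $\hat\EE\,C(D^*,S)\le3/\eps$. Trees only shrink when seeds are added, so $C(D^*,\cdot)$ is subadditive. Hence $\hat\EE\,C(D^*,S)\le(3/\eps)\lceil|S|/B\rceil$ for every $S$. Now let $S$ contain each node $u$ independently with probability $x_u$. Then $\EE_S\,\hat\EE\,C(D^*,S)\le K$.

For $v\in R_u$ put $\gamma_{uv}=g_v/\max(1,g(R_u))$, so that $\sum_{v\in R_u}\gamma_{uv}=\beta_u$. Define
\[
h(y):=(1-r)\,\hat\EE\sum_ux_u\sum_{v\in R_u}\gamma_{uv}\big(1-y(P_{vu})\big).
\]
Its linear coefficients are at most $k$ in absolute value.

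Fix a realization and condition on $u\in S$. The contribution of $u$ to $C(D^*,S)$ is at least the sum of $\gamma_{uv}$ over those $v\in R_u$ for which $P_{vu}$ contains no node of $D^*$ and no other node of $S$. The latter condition has probability at least $1-r$. Therefore $h(x^*)\le\EE_S\,\hat\EE\,C(D^*,S)\le K$. On the other hand, $h(x)\ge(1-r)^2\load_\tau(x)\ge2K$, and $K\ge\delta$.
\end{proof}

The second cut is in the spirit of the knapsack-cover inequalities of~\cite{CFLP00}.

\begin{lemma}\label{lem:cut2}
Let $p\ge\OPT_1$. Suppose that we are given a type and sets $D,S$ with $|S|\le B$, for which the set of near voters has $\MOV$ at least $1+\eps$ in at least a $(p+2\delta)/(1-\eps)$ fraction of $\Omega$. Then one can construct a cut at $x$.
\end{lemma}
\begin{proof}
Let $\Omega'$ consist of these realizations. For each $\omega\in\Omega'$ choose an inclusion-minimal set $U_\omega$ of near voters with $\MOV(U_\omega)\ge1+\eps$. Put $\bar g_v=\min(1,g_v)$. By minimality and Lemma~\ref{lem:margin}, removing one voter from $U_\omega$ leaves a total gain below $1+\eps$. So $\bar g(U_\omega)\le3$. Define
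\[
h(y):=\frac1{|\Omega|}\sum_{\omega\in\Omega'}\Big(1-\frac2\eps\sum_{v\in U_\omega}\bar g_v\,y(P_{v\,s(v)})\Big).
\]
Its linear coefficients are at most $6/\eps$ in absolute value. At $y=x$ each term is at least $1-6r/\eps=1-\eps$, so $h(x)\ge p+2\delta$.

At $y=x^*$ each term is at most $1$. Suppose that $\MOV(D^*,S)<1$ in the realization $\omega$. By Lemma~\ref{lem:margin}, the set $U'=U_\omega\setminus A(D^*,S)$ has $g(U')\ge\eps/2$, and so $\bar g(U')\ge\eps/2$. For every $v\in U'$ the path $P_{v\,s(v)}$ contains a node of $D^*$. Hence the term of $\omega$ is at most $0$. It follows that $h(x^*)\le\hat\PP(\MOV(D^*,S)\ge1)\le p+\delta$.
\end{proof}

\subsection{The Algorithm}

Let $\Lambda=n\max(k,6/\eps)$, which bounds the norm of the gradient of a cut. \textsc{Defend} (Algorithm~\ref{alg:defend}) tries increasing guesses $p$ for $\OPT_1$. The functions $h$ of Lemmas~\ref{lem:cut1} and~\ref{lem:cut2} can be computed for every guess, and they are cuts when $\OPT_1\le p\le1-\eps$.

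\begin{algorithm}[t]
\caption{\textsc{Defend}}\label{alg:defend}
\begin{algorithmic}[1]
\For{$p=\delta,2\delta,\dots$ as long as $p\le1-\eps$}
  \State $x=0$
  \For{$\lceil2n\Lambda^2/\delta^2\rceil+1$ rounds}
    \If{$\load_\tau(x)>4K$ for some type $\tau$}
      \State take $h$ from Lemma~\ref{lem:cut1}
    \Else
      \State round $x$ to $D$ by Lemma~\ref{lem:round}
      \State for each type $\tau$, attack $D$ with $t=1+3\eps$ to obtain $S_\tau$
      \If{$\hat\PP(\MOV(D,S_\tau)\ge1+3\eps)\le\frac{p+2\delta}{1-\eps}+\delta$ for all $\tau$}
        \State \Return $D$
      \EndIf
      \State take $h$ from Lemma~\ref{lem:cut2}, for a type that fails the test
    \EndIf
    \State $x=$ the Euclidean projection of $x-(\delta/\Lambda^2)\nabla h$ onto $\mathcal X$
  \EndFor
\EndFor
\State \Return $\emptyset$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:reduction}
Suppose that a $(\sigma,\rho)$-attack algorithm for LDR is given, with $\rho$ a constant, and let $\eps,\delta\in(0,1/2]$. Then one can find, with high probability, a set $D$ of $O\big(k\eps^{-2}\log\frac{|\T|}{\eps\delta}\big)$ monitors such that
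\[
\POV_1(D)\le(1+\eps)\rho\cdot\OPT_{1/((1+\eps)\sigma)}+\delta .
\]
The number of calls to the attack algorithm and the remaining running time are polynomial in the input size, $1/\eps$ and $1/\delta$.
\end{theorem}
\begin{proof}
Consider a guess with $\OPT_1\le p\le1-\eps$. Suppose that a type fails the test. By Lemmas~\ref{lem:round} and~\ref{lem:margin}, removing the far voters lowers $\MOV$ by less than $2\eps$, except in a $\delta$ fraction of $\Omega$. So the hypothesis of Lemma~\ref{lem:cut2} holds. Thus every round that does not return produces a cut $h$, and
\[
\big\|x-(\delta/\Lambda^2)\nabla h-x^*\big\|^2\le\|x-x^*\|^2-\delta^2/\Lambda^2 .
\]
Projecting onto $\mathcal X$ does not increase the distance to $x^*$. To keep the numbers short, we round each iterate down to an inverse-polynomial grid, fine enough to retain half of this decrease. The squared distance starts at no more than $n$, so the algorithm returns during this guess.

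If $\OPT_1+\delta\le1-\eps$, the algorithm therefore returns a set $D$ at some guess $p\le\OPT_1+\delta$. The test, the accuracy of $\Omega$ and Definition~\ref{def:attack} give
\[
\POV_{(1+3\eps)\sigma}(D)\le\rho\Big(\frac{\OPT_1+3\delta}{1-\eps}+2\delta\Big)+\delta .
\]
If $\OPT_1+\delta>1-\eps$, the right-hand side exceeds $1$ and the bound is trivial. Now divide $\eps$ and $\delta$ by suitable constants, and run the algorithm with the goals $\Delta_\tau/((1+\eps)\sigma)$.
\end{proof}

\begin{theorem}\label{th:main}
Consider LDR with any network, scoring rule and set of types, and let $\eps,\delta\in(0,1/2]$. In time polynomial in the input size, $1/\eps$ and $1/\delta$, one can find with high probability a set $D$ of $O\big(k\eps^{-2}\log\frac{|\T|}{\eps\delta}\big)$ monitors such that
\[
\POV_1(D)\le\Big(\frac e{e-1}+\eps\Big)\OPT_{1/\sigma}+\delta,
\qquad\text{where }\sigma=O\big(\eps^{-2}\log(1/\eps)\big).
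\]
With an extra factor $n^{B}$ in the running time, the same bound on $|D|$ allows
\[
\POV_1(D)\le(1+\eps)\,\OPT_{1/(1+\eps)}+\delta .
\]
\end{theorem}
\begin{proof}
The first claim follows from Theorems~\ref{th:attack} and~\ref{th:reduction}, after rescaling $\eps$. For the second, estimating the success probability of every seed set is a $(1,1)$-attack algorithm.
\end{proof}

\section{Hardness of Approximation}
\label{sec:hardness}

Theorem~\ref{th:main} relaxes both the number of monitors and the margin. A \emph{$(c,\sigma,\rho)$-defense} is a randomized algorithm, polynomial in the input size and $1/\delta$, that finds with high probability a set $D$ with $|D|\le ck$ and $\POV_1(D)\le\rho\,\OPT_{1/\sigma}+\delta$.

\begin{theorem}\label{th:hard}
Let $c,\sigma,\rho\ge1$ be constants, and suppose that $\sigma=1$ or $c<\sqrt2$. Unless $\mathit{NP}=\mathit{RP}$, there is no $(c,\sigma,\rho)$-defense for LDR. This holds even for two candidates, one type and $B=1$.
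\end{theorem}
\begin{proof}
We use plurality, constructive control and $\alpha\equiv1$. Then $\MOV$ is twice the number of active voters who initially rank $\cstar$ second.

Let $\sigma=1$. For $h\ge3$, vertex cover in $h$-uniform hypergraphs is $\mathit{NP}$-hard to approximate within any constant below $h-1$~\cite{DGKR05}. Fix $h>c+1$ and a hypergraph with $N$ hyperedges. Create a voter who ranks $\cstar$ second for each vertex, and a voter who ranks $\cstar$ first for each hyperedge. Add an edge of weight $1/N$ from each hyperedge to each of its vertices. Set $\Delta=2h$.

If there is a vertex cover of size $k$, then $\OPT_1=0$. A hyperedge with no monitor on itself or on its vertices gives an attack that succeeds with probability $N^{-h}$. So for $\delta=N^{-h}/2$ the output leaves no such hyperedge. Replacing each monitored hyperedge by one of its vertices gives a cover of size at most $ck$. Trying every $k$ gives a $c$-approximation.

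Let $c<\sqrt2$. For every $\eta>0$, it is $\mathit{NP}$-hard to distinguish $n$-vertex graphs with an independent set of size $(1-1/\sqrt2-\eta)n$ from graphs with no independent set of size $\eta n$~\cite{KMS18}. Let every vertex be a voter who ranks $\cstar$ second, and give every edge weight $1/n$ in both directions. Set $\Delta=4\sigma$ and $k=\lfloor(1/\sqrt2+\eta)n\rfloor$.

In the first case $k$ monitors cover all edges, so $\OPT_{1/\sigma}=0$. A connected set of $\lceil2\sigma\rceil$ unmonitored vertices gives an attack that succeeds with probability at least $n^{-2\sigma}$. So for $\delta=n^{-2\sigma}/2$, every component left by the output has fewer than $2\sigma$ vertices. Taking one vertex from each component gives an independent set of size at least $(n-ck)/(2\sigma)$. For small $\eta$ this exceeds $\eta n$, which distinguishes the two cases.
\end{proof}

\section{The Threshold Form of the Model}
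\label{sec:threshold}

In the threshold form of Linear Threshold Ranking (LTR), the Linear Threshold Model runs until it stops with an active set $A$. Each voter $v\notin D$ then moves the target by $\lfloor\alpha(\pi_v(\cstar))I_v/t_v\rfloor$ positions, where $I_v=\sum_{u\in A}b_{uv}$. To match LDR, we depart from~\cite{CCDP19} by setting $I_v=1$ for seeds.

The two forms are treated as equivalent in~\cite{CCDP19}. On networks with cycles they can differ, because a voter may be pushed by neighbors that it has activated itself. For example, let $s$ be the seed, and let $b_{sv}=1/4$, $b_{vu}=1$, $b_{uv}=3/4$ and $\alpha\equiv1/4$. Then $v$ moves the target with probability $1/4$ in LTR and $1/16$ in LDR. The next lemma bounds the difference. Let $\kappa=(m-1)/\alpha_{\min}$, where $\alpha_{\min}$ is the least positive value of $\alpha$.

\begin{lemma}\label{lem:threshold}
For every type, all $D$ and $S$, and all $t>0$,
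\[
\PP_{\mathrm{LDR}}(\MOV\ge t)\le\PP_{\mathrm{LTR}}(\MOV\ge t)\le2\kappa\,\PP_{\mathrm{LDR}}\big(\MOV\ge t/(4\kappa)\big).
\]
On acyclic networks the first inequality is an equality.
\end{lemma}
\begin{proof}
The active set has the same distribution in both forms, so we condition on its value $A$. In LTR the active set is $A$ exactly when two conditions hold: $t_v>I_v$ for all $v\notin A\cup D$, and the process restricted to $A$ activates all of $A$.

The second condition is a decreasing event in $(t_v)_{v\in A}$. It implies $t_v\le I_v$ for all $v\in A$, and on acyclic networks the converse holds by induction along a topological order. So the ratios $t_v/I_v$, $v\in A$, are independent uniform variables conditioned on a decreasing event, and this event is certain on acyclic networks. The event $\MOV\ge t$ is also decreasing in these ratios. Decreasing events of a product measure are positively correlated~\cite{H60}, which gives the first inequality.

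Let $\bar X$ be the total gain when every voter in $A$ with a positive rate moves the target as far as possible. If $\MOV\ge t$ is possible, then $\bar X\ge t/2$. In LDR the total gain is at most $\bar X$, and its mean is at least $\bar X/\kappa$. So it reaches $\bar X/(2\kappa)$ with probability at least $1/(2\kappa)$. Lemma~\ref{lem:margin} gives the second inequality.
\end{proof}

Thus Theorem~\ref{th:main} holds unchanged for LTR on acyclic networks. On arbitrary networks we run it with the goals $\Delta_\tau/(4\kappa)$. It then holds for LTR with the slack multiplied by $4\kappa$ and the bound on the probability multiplied by $2\kappa$.

\section{Discussion of Results}
\label{sec:discussion}

The defender has to guard against exponentially many seed sets, under an objective that is not submodular. Theorem~\ref{th:reduction} shows that, given extra monitors, this is no harder to approximate than finding one good attack. Any improvement of Theorem~\ref{th:attack} therefore improves the defense too. The defender does not have to know which candidate the attacker supports, since guarding against all types costs only a factor $O(\log m)$ in the number of monitors.

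The results have limits. For unbounded $B$ our constant $\sigma$ is large, and the running time is a polynomial of high degree. We have not run simulations. The algorithms need the edge weights and the preferences, as does that of~\cite{CCDP19}. They also assume that every voter can be a seed or a monitor. Finally, we have not shown that the ratio $e/(e-1)$ or the factor $\log(1/\delta)$ is necessary.

\section{Conclusion and Future Work}

We gave an algorithm that places monitors against election control in the live-edge form of Linear Threshold Ranking. With constant margin slack and $O(k\log(m/\delta))$ monitors, it keeps the attacker's probability of victory within a factor $\frac e{e-1}+\eps$ of the optimum for $k$ monitors, up to an additive $\delta$.

It would be interesting to find the least slack that is achievable in polynomial time, and to decide whether $O(k)$ monitors suffice for every inverse-polynomial $\delta$. It is also open whether the dependence on $\kappa$ can be removed for the threshold form on networks with cycles. Lemmas~\ref{lem:switch} and~\ref{lem:round} use the fact that influence reaches a voter along a single path, so the Independent Cascade Model will need other ideas.

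\end{document}
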